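# Correlation Clustering with Penalties in a Single Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering with penalties, the edges of a complete graph are marked "+" or "−", and any node may be left unclustered for a given non-negative penalty. Aboud's thesis gives a randomized combinatorial 9-approximation for this problem. We reprove this result, with expected ratio 6, using a simpler algorithm: a single loop that randomly either pivots on a node or discards one. The proof is a self-contained induction whose step is a double count of triangles. It needs no linear program, no duality and no earlier approximation theorem. The same induction gives expected ratio 6, in place of 17, when every edge has two non-negative weights summing to 1. Separately, for unweighted edges, we show that solving a linear program yields a deterministic 3-approximation.

## Notation

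| Symbol | Meaning |
|---|---|
| $c(x)$ | Penalty of node $x$. |
| $N[x]$ | The node $x$ together with its "+" neighbors. |
| $T$ | The inconsistent triangles: triples spanning exactly two "+" edges. |
| $L(x)$ | The edges $e$ with $e\cup\{x\}\in T$. |
| $z(G)$, $z_{\rm opt}(G)$ | Cost of the algorithm's solution, and of an optimal solution. |

## 1 Introduction

A few unreliable data points can make every clustering of a data set expensive. The prize collecting model lets a solution omit such points and pay for each omission. We consider this model for correlation clustering, the problem introduced by Bansal, Blum and Chawla [3].

An instance $G=(V,E_+;c)$ of PRIZE COLLECTING CORRELATION CLUSTERING is a complete graph on $n$ nodes with rational penalties $c(x)\ge0$. The edges in $E_+$ are marked "+" and the others "−". A solution consists of a set $U\subseteq V$ of *outliers* and a partition of $V\setminus U$ into any number of clusters. A *mistake* is a "+" edge between two clusters or a "−" edge inside a cluster. The cost of the solution is the number of mistakes plus $\sum_{x\in U}c(x)$. As in the analysis in [1], edges that touch an outlier are free.

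### 1.1 Previous Results

Without outliers, Ailon, Charikar and Newman [2] obtain expected ratio 3 by repeatedly choosing a uniformly random *pivot* $x$ and removing $N[x]$ as a cluster. Their proof turns the probabilities of pivot events into a feasible solution of a dual linear program.

The main theorem of Aboud's thesis [1, Theorem 3] gives a combinatorial algorithm with expected ratio 9 for the problem with penalties. A primal-dual phase, ending in a clean-up step, selects the outliers. The algorithm and theorem of [2] are then applied to the other nodes. An additional phase gives ratio 17 for weighted edges under probability constraints. (The second chapter of [1] concerns an unrelated problem and is not treated here.)

Devvrit, Krishnaswamy and Rajaraman [5] give a bicriteria approximation for the variant with a budget of outliers. They also remove outliers first, by rounding a linear program, and then invoke [2]. For penalties, this approach gives the shortest earlier proof we know: solve the program (4) below, discard the nodes with $p_x\ge1/6$, double $y$, and apply the theorem of [2]. Its ratio is 6, so we claim no novelty for that constant. It needs a linear programming solver, and it still rests on the dual fitting analysis of [2].

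### 1.2 Our Results

Theorem 3 gives a combinatorial algorithm with expected cost at most $6\,z_{\rm opt}(G)$ for arbitrary non-negative penalties. This implies the 9-approximation result of [1]. We replace the algorithm as well as the analysis: the outliers are no longer chosen in advance. Discarding and pivoting compete in one random choice, weighted so that one count of triangles pays for both. This removes the outlier phase, both linear programs and the appeal to the theorem of [2].

The ingredients have known sources. Lemmas 1 and 2 are elementary observations used in [1] and [2], and we prove both. Choosing a node with probability inversely proportional to its cost is Pitt's idea for vertex cover [8]. Comparing the expected payment with the expected drop in the optimum is the randomized local ratio method of Bar-Yehuda [4]. The lecture [6] treats Pitt's algorithm and the tournament version of pivoting as two applications of that method. Our contribution is the weighting that merges discarding and pivoting into one step.

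Sections 2 and 3 contain the algorithm and the whole proof. Sections 4 and 5 are supplements, giving ratio 6 under probability constraints and an LP-based ratio 3 for unweighted edges.

## 2 The Algorithm

Let $d(x)=|L(x)|$, the number of inconsistent triangles containing $x$. The quantities $T$, $N[x]$, $L(x)$ and $d(x)$ always refer to the instance induced by the nodes that remain.

1. Make every node of penalty zero an outlier and delete it.
2. While nodes remain, choose one of the following moves, with probability proportional to its weight, and perform it. Each remaining node $x$ offers two moves.
   - **Pivot on $x$**, with weight $1$: output the cluster $N[x]$ and delete its nodes.
   - **Discard $x$**, with weight $d(x)/c(x)$: make $x$ an outlier and delete it.

Every move deletes a node, and each deleted node requires a scan of $O(n^2)$ triples to update $d$. The algorithm therefore uses $O(n^3)$ arithmetic operations.

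## 3 Analysis

**Lemma 1.** *In any solution, every inconsistent triangle contains an outlier or a mistake.*

*Proof.* Otherwise its two "+" edges put its three nodes in one cluster, which makes its "−" edge a mistake. □

A set of nodes *violates* the "−" edges inside it and the "+" edges with exactly one end in it.

**Lemma 2.** *The edges violated by $N[x]$ are exactly those of $L(x)$.*

*Proof.* An edge at $x$ is neither violated nor in $L(x)$. For any other edge $e$, the number of "+" edges from $x$ to the ends of $e$ is $j=|e\cap N[x]|$. So $e\cup\{x\}\in T$ exactly when $j=2$ and $e$ is "−", or $j=1$ and $e$ is "+". □

**Theorem 3.** *For every instance $G$, $\ \mathrm E[z(G)]\le 6\,z_{\rm opt}(G)$.*

*Proof.* Step 1 is free and does not raise the optimum, so assume that all penalties are positive. We use induction on $|V|$, the empty instance being trivial. Fix an optimal solution, with outliers $U^*$ and mistakes $F^*$. Give each possible first move a price and a gain:

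| move | weight | price | gain |
|---|---|---|---|
| pivot on $x$ | $1$ | $d(x)$ | $\lvert L(x)\cap F^*\rvert$ |
| discard $x$ | $d(x)/c(x)$ | $c(x)$ | $c(x)$ if $x\in U^*$, otherwise $0$ |

If $G'$ is the instance left by the move, then

$$z(G)\le \text{price}+z(G'),\qquad z_{\rm opt}(G')\le z_{\rm opt}(G)-\text{gain}.\tag{1}$$

The first inequality is clear for a discard. For a pivot it holds because, by Lemma 2, every mistake of the algorithm that meets $N[x]$ lies in $L(x)$. For the second inequality, restrict the optimal solution to $G'$: a discard deletes $x$, and a pivot deletes an end of every edge in $L(x)$.

Now sum over all moves. Each triangle has three nodes, so

$$\sum \text{weight}\cdot\text{price}=2\sum_{x\in V}d(x)=6|T|.\tag{2}$$

On the other hand,

$$\sum \text{weight}\cdot\text{gain}=\sum_{x\in V}|L(x)\cap F^*|+\sum_{x\in U^*}|L(x)|\ \ge\ |T|,\tag{3}$$

because the middle expression counts each triangle of $T$ once for every mistake and every outlier in it, hence at least once by Lemma 1.

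Thus $\mathrm E[\text{price}]\le6\,\mathrm E[\text{gain}]$. By (1) and the induction hypothesis,

$$\mathrm E[z(G)]\le \mathrm E[\text{price}]+6\big(z_{\rm opt}(G)-\mathrm E[\text{gain}]\big)\le 6\,z_{\rm opt}(G).\qquad\square$$

**Remark.** The proof in [1] actually bounds the cost against the relaxation

$$z^*(G)=\min\Big\{\sum_e y_e+\sum_x c(x)p_x:\ \sum_{e\subset t}y_e+\sum_{x\in t}p_x\ge1\ \ \forall t\in T,\ \ y,p\ge0\Big\},\tag{4}$$

which satisfies $z^*(G)\le z_{\rm opt}(G)$ by Lemma 1. Our proof gives this stronger form too. Take an optimal $(y,p)$ and use the gains $\sum_{e\in L(x)}y_e$ and $c(x)p_x$. Then (1) holds with $z^*$ in place of $z_{\rm opt}$, and (3) becomes the sum of the constraints of (4). Hence $\mathrm E[z(G)]\le6\,z^*(G)$.

## 4 The Weighted Case

Now each edge has rational weights $w^+(e),w^-(e)\ge0$ satisfying the *probability constraints* $w^+(e)+w^-(e)=1$. An edge between two clusters costs $w^+(e)$, and an edge inside a cluster costs $w^-(e)$.

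A *random marking* marks each edge "+" independently with probability $w^+(e)$, and "−" otherwise. This makes $T$, $N[x]$ and $L(x)$ random. Put

$$s(e)=2w^+(e)w^-(e),\qquad d(x)=\mathrm E|L(x)|+\sum_{e\ni x}s(e).$$

Here $\mathrm E|L(x)|$ is a sum of one explicit probability per triple containing $x$. Run the algorithm of Section 2 with this $d$. After choosing a pivot $x$, draw a fresh marking to determine $N[x]$. This way of forming a cluster is the one used by Ostovari and Zarei [7] for the problem without outliers.

**Theorem 4.** *Under probability constraints, $\mathrm E[z(G)]\le6\,z_{\rm opt}(G)$.*

*Proof.* We repeat the induction. Fix an optimal solution with outliers $U^*$, and let $f(e)$ be what it pays for the edge $e$. If $F^*$ is its set of mistakes under a random marking, then $f(e)=\Pr[e\in F^*]$.

Discards keep their prices and gains. For a pivot on $x$, define

$$\text{price}=\sum_{e\subseteq N[x]}w^-(e)+\sum_{|e\cap N[x]|=1}w^+(e),\qquad \text{gain}=\sum_{e\cap N[x]\neq\emptyset}f(e).$$

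Then (1) holds. An edge $e$ at $x$ contributes $s(e)$ to the expected price and $f(e)$ to the expected gain. The mark of any other edge $e$ is independent of $N[x]$. By Lemma 2, such an edge contributes $\Pr[e\in L(x)]$ to the expected price, and it contributes

$$\Pr[e\text{ meets }N[x]\text{ and }e\in F^*]\ge\Pr[e\in L(x)\cap F^*]$$

to the expected gain. In particular, the expected price of the pivot is $d(x)$.

Let $S=\sum_e s(e)$. Summing over moves, and applying the inequality in (3) to each marking, gives

$$\sum\text{weight}\cdot \mathrm E[\text{price}]=2\sum_x d(x)=6\,\mathrm E|T|+4S,$$

$$\sum\text{weight}\cdot \mathrm E[\text{gain}]\ge \mathrm E|T|+\sum_e\big(2f(e)+|e\cap U^*|\,s(e)\big)\ge \mathrm E|T|+S.$$

The last step holds because an edge that avoids $U^*$ has $2f(e)\ge2\min\{w^+(e),w^-(e)\}\ge s(e)$. So the first move again satisfies $\mathrm E[\text{price}]\le6\,\mathrm E[\text{gain}]$, which completes the induction. □

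## 5 Rounding the Linear Program

We return to unweighted edges. If we are willing to solve (4), we can halve the ratio by making the fractional discarding decisions *after* clustering. We choose pivots by the averaging rule of van Zuylen and Williamson [9].

**Theorem 5.** *For unweighted edges, a solution of cost at most $3\,z^*(G)$ can be found in deterministic polynomial time.*

*Proof.* Let $(y,p)$ be optimal for (4). Put $q_x=\max\{0,1-3p_x\}$ and $W=\{x:q_x>0\}$. For an edge $e=\{u,v\}$ write $q_e=q_uq_v$. Every inconsistent triangle $t=\{u,v,w\}\subseteq W$ satisfies

$$\sum_{e\subset t}q_e=q_uq_v+q_vq_w+q_wq_u\le q_u+q_v+q_w=3-3\sum_{x\in t}p_x\le3\sum_{e\subset t}y_e.$$

In the instance induced by any non-empty subset of $W$, summing over the inconsistent triangles gives

$$\sum_x\ \sum_{e\in L(x)}(q_e-3y_e)\le0.$$

We can therefore cluster $W$ by always pivoting on a node whose inner sum is at most zero. By Lemma 2, the set $M$ of mistakes of this clustering is the disjoint union of the sets $L(x)$ of the successive pivots. Hence $\sum_{e\in M}q_e\le3\sum_e y_e$.

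Now keep each $x\in W$ in its cluster independently with probability $q_x$, and make all other nodes outliers. The expected cost is

$$\sum_{\{u,v\}\in M}q_uq_v+\sum_{x\in V}c(x)(1-q_x)\le3\sum_e y_e+3\sum_x c(x)p_x=3\,z^*(G).$$

The left side is affine in each $q_x$. Replacing each $q_x$ with $x\in W$ in turn by the better of $0$ and $1$ does not increase it, and gives a deterministic solution. □

The factor 3 is best possible relative to $z^*$. Take $c\equiv1$ and uniformly random marks. Setting $p\equiv1/3$ and $y\equiv0$ shows that $z^*\le n/3$. By Hoeffding's inequality, a fixed solution that clusters $m\ge n^{2/3}$ nodes has fewer than $\frac14\binom m2$ mistakes with probability at most $\exp(-\frac18\binom m2)$. There are at most $(n+1)^n$ solutions, so for large $n$ some marking makes all such solutions cost more than $n$. Every other solution pays at least $n-n^{2/3}$ in penalties.

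## 6 Open Problems

1. Can ratio 3 be reached by a rule as simple as that of Section 2, without solving a linear program?
2. Can the rounding of Section 5 be adapted to give ratio 3 under probability constraints?
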